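\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\squeak}{\textsc{SQUEAK}\xspace}
\newcommand{\nystrom}{Nystr\"{o}m\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\dict}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
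\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\fstar}{\mathbf{f}^\star}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\oS}{\overline{\mathbf{S}}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\ttau}{\widetilde{\tau}}
\newcommand{\q}{\overline{q}}
\newcommand{\deff}{d_{\mathrm{eff}}(\gamma)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{An average of independent samples: A short analysis of\\ adaptive dictionary learning for kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

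\begin{document}
\maketitle

\section{Introduction}\label{sec:intro}

Kernel ridge regression (KRR) on $n$ points works with an $n\times n$ matrix, which for large datasets does not fit in memory. \citet{alaoui} showed that a small dictionary of columns is enough, provided that they are drawn independently according to their ridge leverage scores (RLS). The \squeak algorithm of \citet{pack} builds such a dictionary in one pass: it estimates the RLS from the columns it holds, and uses the estimates to thin those same columns. The main theorem of \cite{pack}, stated there without proof, says that the dictionary is accurate and small at all times. The difficulty is that the survival of each column depends on the survival of all the others. \citet{kelner} analyzed a similar scheme for graphs by treating it as one round of independent sampling, but \citet{cmp} pointed out that the dependencies leave a gap in this argument. Martingale proofs for such schemes followed \cite{pachocki,clvgraph,kpps}, and \citet{distributed} gave one for a version of \squeak. The simplest that we know, and the closest to our work, is the analysis of the resparsification game by \citet{kpps}. It applies the matrix Freedman inequality to the error. Since the predictable quadratic variation is itself random, it must first be dominated by an independent sum and bounded with a second matrix concentration inequality.

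In this paper we prove the \squeak theorem without these steps. We show that, up to and including the first time it fails, \emph{the adaptive dictionary is the conditional expectation of a dictionary sampled independently from the exact RLS}. By Jensen's inequality, it inherits the concentration of independent sampling. The only nonelementary result that we quote is the usual bound for sums of independent random matrices. The proof covers every kernel and every regularization $\gamma>0$. Two details of the statement printed in \cite{pack} have to be corrected: the risk factor lacks a square, and the size bound needs an additive term when the effective dimension is close to zero. We give one-point examples showing that neither correction can be avoided.

\section{Background}\label{sec:background}

\textbf{Notation.}
Matrices and vectors are in bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. We write $[n]=\{1,\dots,n\}$, $\mathbf{e}_i$ for a standard basis vector, $\ind\{\cdot\}$ for an indicator, and $\mathcal{B}(p,m)$ for the binomial law with $m$ trials. Throughout, $\gamma,\mu>0$, $\eps\in(0,1)$, and $\alpha=(1+\eps)/(1-\eps)$.

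\medskip\noindent\textbf{Kernel regression.}
Fix inputs $\mathbf{x}_1,\dots,\mathbf{x}_n$ and a positive definite kernel, and let $\bK_t$ be the kernel matrix of the first $t$ inputs. The outputs are $\by_t=\fstar_t+\boldsymbol{\eta}_t$, where $\fstar_t$ is deterministic and the noise has i.i.d.\ centered entries of variance $\sigma^2$. KRR computes $\hw_t=(\bK_t+\mu\bI)^{-1}\by_t$, with risk $\R(\hw_t)=\E_\eta\|\fstar_t-\bK_t\hw_t\|^2$. Let $\bphi_i\in\Real^n$ be the $i$-th column of $\bK_n^{1/2}$ and $\bPhi_t=[\bphi_1,\dots,\bphi_t]$, so that $\bK_t=\bPhi_t^\T\bPhi_t$.

\medskip\noindent\textbf{\nystrom approximation.}
Given an integer $\q$, a dictionary $\dict_t$ holds $Q_{t,i}\le\q$ copies of each index $i\in[t]$, together with a probability $\tp_{t,i}$. Its size is $|\dict_t|=\sum_iQ_{t,i}$. Its selection matrix $\bS_t$ has one column $(\q\tp_{t,i})^{-1/2}\mathbf{e}_i\in\Real^t$ for each copy of $i$, and it defines
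\begin{equation}\label{eq:nystrom}
\tK_t=\bK_t\bS_t(\bS_t^\T\bK_t\bS_t+\gamma\bI)^{-1}\bS_t^\T\bK_t .
\end{equation}
Running KRR with $\tK_t$ in place of $\bK_t$ gives $\tw_t=(\tK_t+\mu\bI)^{-1}\by_t$, with risk $\R(\tw_t)=\E_\eta\|\fstar_t-\tK_t\tw_t\|^2$. For any matrix $\bS$ with $t$ rows, the Woodbury identity $\bI-\bB(\bB^\T\bB+\gamma\bI)^{-1}\bB^\T=\gamma(\bB\bB^\T+\gamma\bI)^{-1}$ with $\bB=\bPhi_t\bS$ gives
\begin{equation}\label{eq:woodbury}
\bK_t-\bK_t\bS(\bS^\T\bK_t\bS+\gamma\bI)^{-1}\bS^\T\bK_t
=\gamma\,\bPhi_t^\T(\bPhi_t\bS\bS^\T\bPhi_t^\T+\gamma\bI)^{-1}\bPhi_t .
\end{equation}
For $\bS=\bI$ and $\bS=\bS_t$, the matrices inverted on the right are
\[
\bA_t=\gamma\bI+\sum_{i\le t}\bphi_i\bphi_i^\T
\qquad\text{and}\qquad
\tA_t=\gamma\bI+\sum_{i\le t}\frac{Q_{t,i}}{\q\,\tp_{t,i}}\,\bphi_i\bphi_i^\T .
\]
We call $\dict_t$ \emph{accurate} if $(1-\eps)\bA_t\preceq\tA_t\preceq(1+\eps)\bA_t$. The empty dictionary $\dict_0$ is accurate.

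\medskip\noindent\textbf{Ridge leverage scores.}
The probabilities $\tp_{t,i}$ are meant to track the following quantities.

\begin{definition}[\citet{alaoui}]
The RLS of index $i$ at time $t\ge i$ is $\tau_{t,i}=[\bK_t(\bK_t+\gamma\bI)^{-1}]_{ii}\in[0,1]$. The effective dimension is $\deff_t=\sum_{i\le t}\tau_{t,i}$.
\end{definition}

Taking $\bS=\bI$ in Eq.~\ref{eq:woodbury} gives
\begin{equation}\label{eq:rls}
\bK_t(\bK_t+\gamma\bI)^{-1}=\bPhi_t^\T\bA_t^{-1}\bPhi_t,\qquad
\tau_{t,i}=\bphi_i^\T\bA_t^{-1}\bphi_i,\qquad
\deff_t=\Tr(\bI-\gamma\bA_t^{-1}).
\end{equation}
Since $\bA_{t-1}\preceq\bA_t$, each $\tau_{t,i}$ is nonincreasing in $t$ and $\deff_t$ is nondecreasing. Independent RLS sampling is analyzed with the matrix Bernstein inequality, which we use in exponential moment form.

\begin{proposition}[\citet{tropp}]\label{prop:bernstein}
Let $\bY=\sum_k\bZ_k$ be a finite sum of independent, centered, symmetric $n\times n$ random matrices with $\|\bZ_k\|\le v$ and $\sum_k\E\bZ_k^2\preceq v\bI$. Then $\E e^{\theta\|\bY\|}\le 2n\,e^{\theta^2v}$ for $0\le\theta\le1/v$.
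\end{proposition}

To obtain this form, start from $\E\Tr e^{\theta\bY}\le\Tr\exp(\sum_k\log\E e^{\theta\bZ_k})$ \cite[Lem.~3.4]{tropp}. The scalar bounds $\log x\le x-1$ and $e^x\le1+x+x^2$ (for $|x|\le1$) give $\log\E e^{\theta\bZ_k}\preceq\E e^{\theta\bZ_k}-\bI\preceq\theta^2\E\bZ_k^2$. Hence $\E\Tr e^{\theta\bY}\le ne^{\theta^2v}$. The same holds for $-\bY$, and $e^{\theta\|\bY\|}\le\Tr e^{\theta\bY}+\Tr e^{-\theta\bY}$.

\section{Incremental sampling as a conditional expectation}\label{sec:main}

Alg.~\ref{alg:squeak} restates \squeak \cite{pack}. A new point enters with $\q$ copies and probability one, as made explicit in \cite{distributed}, so the \textsc{Shrink} and \textsc{Expand} steps are the cases $i<t$ and $i=t$ of one update. An implementation skips the indices that have no copies left. We keep updating their probabilities, which has no effect on the dictionary. The analysis has two parts: \textbf{1)} deterministic bounds on the probabilities and \textbf{2)} a coupling with independent sampling.

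\begin{algorithm}[t]
\caption{\squeak \cite{pack}}\label{alg:squeak}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE Set $\tp_{t-1,t}=1$ and $Q_{t-1,t}=\q$
\FORALL{$i\in[t]$}
\STATE Compute $\ttau_{t,i}$ by Eq.~\ref{eq:estimator}
\STATE $\tp_{t,i}=\max\{\min\{\ttau_{t,i},\,\tp_{t-1,i}\},\ \tp_{t-1,i}/2\}$\label{line:prob}
\STATE Draw $Q_{t,i}\sim\mathcal{B}(\tp_{t,i}/\tp_{t-1,i},\,Q_{t-1,i})$ with fresh randomness\label{line:draw}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{1) Bounds on the probabilities.}
Let $\oS_t$ be $\bS_{t-1}$, padded with a zero row and extended by $\q$ columns $\q^{-1/2}\mathbf{e}_t$. The estimator of \cite{pack} is
\begin{equation}\label{eq:estimator}
\begin{aligned}
\ttau_{t,i}&=\frac{1+\eps}{\alpha\gamma}\Big[\bK_t-\bK_t\oS_t(\oS_t^\T\bK_t\oS_t+\gamma\bI)^{-1}\oS_t^\T\bK_t\Big]_{ii}\\
&=(1-\eps)\,\bphi_i^\T(\tA_{t-1}+\bphi_t\bphi_t^\T)^{-1}\bphi_i,
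\end{aligned}
\end{equation}
where the second line is Eq.~\ref{eq:woodbury}. Let $\G_t$ be the event that $\dict_0,\dots,\dict_t$ are all accurate.

\begin{lemma}\label{lem:bounds}
There are deterministic $b_{t,i}\in[0,1]$ with $\sum_{i\le t}b_{t,i}\le2\deff_t+1$ such that, on $\G_{t-1}$, we have $\tau_{t,i}/\alpha\le\tp_{t,i}\le b_{t,i}$ for all $i\in[t]$.
\end{lemma}

\begin{proof}
Set $b_{t-1,t}=1$ and $b_{t,i}=\max\{\tau_{t,i},b_{t-1,i}/2\}$, and use induction on $t$. On $\G_{t-1}$, the matrix $\tA_{t-1}+\bphi_t\bphi_t^\T$ lies between $(1-\eps)\bA_t$ and $(1+\eps)\bA_t$, so $\tau_{t,i}/\alpha\le\ttau_{t,i}\le\tau_{t,i}$. We also have $\tau_{t,i}/\alpha\le\tp_{t-1,i}\le b_{t-1,i}$. This is trivial for $i=t$, and for $i<t$ it follows from the induction hypothesis and $\tau_{t,i}\le\tau_{t-1,i}$. Line~\ref{line:prob} now gives both bounds on $\tp_{t,i}$. Finally,
\[
\sum_{i\le t}b_{t,i}\le\deff_t+\frac12\Big(1+\sum_{i<t}b_{t-1,i}\Big)\le\deff_t+\deff_{t-1}+1\le2\deff_t+1.\qedhere
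\]
\end{proof}

\noindent\textbf{2) Coupling with independent sampling.}
Give each copy $(i,j)\in[n]\times[\q]$ an independent priority $U_{ij}$, uniform on $[0,1]$, and replace line~\ref{line:draw} by
\begin{equation}\label{eq:threshold}
z_{t,i,j}=\ind\{U_{ij}\le\tp_{t,i}\},\qquad Q_{t,i}=\sum_{j\le\q}z_{t,i,j}.
\end{equation}
Let $\F_t$ be the $\sigma$-field generated by the bits $z_{s,i,j}$ with $i\le s\le t$, which we call the history. It records which copies were kept, but not the values of their priorities. The probabilities $\tp_{t,i}$ are $\F_{t-1}$-measurable.

\begin{lemma}\label{lem:coupling}
The dictionaries defined by Eq.~\ref{eq:threshold} have the same joint law as those of Alg.~\ref{alg:squeak}. Moreover, for $i\le t$, $j\le\q$ and any constant $r>0$,
\begin{equation}\label{eq:average}
\E\left[\frac{\ind\{U_{ij}\le r\}}{r}\,\middle|\,\F_t\right]=\frac{z_{t,i,j}}{\tp_{t,i}}
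\qquad\text{on the event }\{r\le\tp_{t,i}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a history up to time $t$ that has positive probability. It determines the numbers $\tp_{s,i}$ for all $s\le t+1$. By induction on time, the priorities produce this history if and only if each $U_{ij}$ lies on the recorded side of each of the numbers $\tp_{s,i}$, $i\le s\le t$. Each such condition involves a single priority, so this event is a product of intervals. Given the history, the priorities are therefore independent and uniform on their intervals. Since $\tp_{s,i}$ is nonincreasing in $s$, the interval of $U_{ij}$ is $[0,\tp_{t,i}]$ if $z_{t,i,j}=1$, is contained in $(\tp_{t,i},1]$ if $z_{t,i,j}=0$, and is $[0,1]$ if $i>t$.

This gives Eq.~\ref{eq:average}. It also shows that at time $t+1$ no dropped copy returns, while the surviving and the new copies are kept independently with probabilities $\tp_{t+1,i}/\tp_{t,i}$, as in line~\ref{line:draw}.
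\end{proof}

We can now prove Thm.~1 of \cite{pack}, with explicit constants and the two corrections announced above.

\begin{theorem}\label{thm:main}
Let $\gamma,\mu>0$ and $\eps,\delta\in(0,1)$, and run Alg.~\ref{alg:squeak} with an integer $\q\ge\frac{8\alpha}{\eps^2}\log\frac{2n}{\delta}$. With probability at least $1-\delta$, the following hold simultaneously for all $t\in[n]$.
\begin{itemize}
\item[\textbf{(1)}] $\tK_t$ is a $\gamma$-approximation of $\bK_t$, that is,
$\mathbf{0}\preceq\bK_t-\tK_t\preceq\frac{\gamma}{1-\eps}\bK_t(\bK_t+\gamma\bI)^{-1}\preceq\frac{\gamma}{1-\eps}\bI$.
\item[\textbf{(2)}] $|\dict_t|\le\q\,(4\deff_t+2)\le\q\,(4\deff_n+2)$.
\item[\textbf{(3)}] $\R(\tw_t)\le(1+\rho)^2\,\R(\hw_t)$, where $\rho=\frac{\gamma}{\mu}\frac{1}{1-\eps}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Accuracy.} Fix $t$, and define the deterministic quantities $\bpsi_i=\bA_t^{-1/2}\bphi_i$ and $r_i=\tau_{t,i}/\alpha$. Then $\|\bpsi_i\|^2=\alpha r_i$ and $\sum_{i\le t}\bpsi_i\bpsi_i^\T\preceq\bI$. Consider the errors of \squeak and of independent sampling,
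\[
\bX=\frac1{\q}\sum_{i,j}\Big(\frac{z_{t,i,j}}{\tp_{t,i}}-1\Big)\bpsi_i\bpsi_i^\T,
\qquad
\bY=\frac1{\q}\sum_{i,j}\Big(\frac{\ind\{U_{ij}\le r_i\}}{r_i}-1\Big)\bpsi_i\bpsi_i^\T,
\]
where the sums run over $j\le\q$ and over the $i\le t$ with $\bpsi_i\ne\mathbf{0}$. Since $\bX=\bA_t^{-1/2}(\tA_t-\bA_t)\bA_t^{-1/2}$, the dictionary $\dict_t$ is accurate exactly when $\|\bX\|\le\eps$. On $\G_{t-1}$, Lem.~\ref{lem:bounds} gives $r_i\le\tp_{t,i}$ for every $i$, so by Lem.~\ref{lem:coupling}
\begin{equation}\label{eq:key}
\bX=\E[\bY\mid\F_t]\qquad\text{on }\G_{t-1}.
\end{equation}
The summands $\bZ_{ij}$ of $\bY$ are independent and centered, with
\[
\|\bZ_{ij}\|\le\frac{\|\bpsi_i\|^2}{\q\,r_i}=\frac{\alpha}{\q},
\qquad
\sum_{i,j}\E\bZ_{ij}^2=\frac1{\q}\sum_i\frac{1-r_i}{r_i}\|\bpsi_i\|^2\bpsi_i\bpsi_i^\T\preceq\frac{\alpha}{\q}\bI .
\]
Take $v=\alpha/\q$ and $\theta=\eps/(2v)$. We use Eq.~\ref{eq:key}, then Markov's inequality and Jensen's inequality for the convex function $e^{\theta\|\cdot\|}$, and then Prop.~\ref{prop:bernstein}:
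\begin{equation}\label{eq:jensen}
\Prob(\G_{t-1}\setminus\G_t)
\le\Prob\big(\|\E[\bY\mid\F_t]\|>\eps\big)
\le e^{-\theta\eps}\,\E e^{\theta\|\bY\|}
\le2n\,e^{-\eps^2\q/(4\alpha)}
\le\frac{\delta}{2n}.
\end{equation}
The first step is an inclusion of events, so we never condition on $\G_{t-1}$. Summing over $t$ gives $\Prob(\G_n)\ge1-\delta/2$. By Eq.~\ref{eq:woodbury}, $\bK_t-\tK_t=\gamma\bPhi_t^\T\tA_t^{-1}\bPhi_t$. On $\G_n$ we have $\mathbf{0}\preceq\tA_t^{-1}\preceq\bA_t^{-1}/(1-\eps)$, and \textbf{(1)} follows from Eq.~\ref{eq:rls}.

\emph{Size.} On $\G_{t-1}$, Lem.~\ref{lem:bounds} gives $|\dict_t|\le N_t:=\sum_{i\le t,\,j\le\q}\ind\{U_{ij}\le b_{t,i}\}$. This is a sum of independent indicators with mean at most $m=\q(2\deff_t+1)\ge\q$. Hence
\[
\Prob(N_t>2m)\le4^{-m}\,\E2^{N_t}\le(e/4)^m\le e^{-\q/3}\le\frac{\delta}{2n}.
\]
By a union bound, with probability at least $1-\delta$ the event $\G_n$ occurs and \textbf{(2)} holds for all $t$.

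\emph{Risk.} We deduce \textbf{(3)} from \textbf{(1)}, dropping the index $t$. The dictionary does not depend on the noise. For $\bL\succeq\mathbf{0}$ with ordered eigenvalues $\lambda_k(\bL)$, the prediction $\bL(\bL+\mu\bI)^{-1}\by$ has risk
\[
\mu^2\|(\bL+\mu\bI)^{-1}\fstar\|^2+\sigma^2\sum_k\Big(\frac{\lambda_k(\bL)}{\lambda_k(\bL)+\mu}\Big)^2 .
\]
Replacing $\bL=\bK$ by $\bL=\tK$ does not increase the second term, since $0\le\lambda_k(\tK)\le\lambda_k(\bK)$. For the first term, let $\bM=(\tK+\mu\bI)^{-1}$ and $\bD=\bK-\tK$. Then $\bM=(\bI+\bM\bD)(\bK+\mu\bI)^{-1}$ and $\|\bM\bD\|\le\rho$, so $\|\bM\fstar\|\le(1+\rho)\|(\bK+\mu\bI)^{-1}\fstar\|$.
\end{proof}

With the smallest admissible $\q$, bound \textbf{(2)} is $\bigo(\q\deff_t)\le\bigo(\frac{\alpha}{\eps^2}\deff_n\log\frac{2n}{\delta})$ whenever $\deff_t$ is at least a positive constant. This is the form given in \cite{pack}. Without that proviso the additive term is necessary. Indeed, take $n=1$ and let $\bK_1\to0$. Then $\tp_{1,1}=1/2$ and $|\dict_1|\sim\mathcal{B}(1/2,\q)$, while $\deff_1\to0$.

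Bound \textbf{(3)} is printed in \cite{pack} with the factor $1+\rho$. The square is present in the same authors' earlier statement of this bound \cite[Prop.~1]{ink}, and the claim is false without it. Take $n=1$, $\bK_1=16$, $\gamma=2$, $\eps=1/10$, $\fstar_1=1$ and $\sigma=0$. Then $\tp_{1,1}=4/5$, so for every $\q$ and every outcome $\tA_1\le22$ and $\bD=32/\tA_1\ge16/11$. For $\mu=100$ the ratio of the risks is $(116/(116-\bD))^2>1.025$, whereas $1+\rho<1.023$.

The risk of $\tw_t$ is not defined separately in \cite{pack}, and one could also measure it with the prediction $\bK_t\tw_t$. The factor $1+\rho$ is then false as well: in the same example with $\mu=1/10$, the ratio is at least $(\bD/\mu-1)^2>180$, whereas $1+\rho<24$. For this prediction, the identities $\bI-\bK\bM=(\mu\bI-\bD)\bM$ and $\bK\bM=\bK(\bK+\mu\bI)^{-1}(\bI+\bD\bM)$ bound the bias and the variance respectively. They give \textbf{(3)} unchanged for $\rho\le2$, and with an extra factor $(\rho-1)^2$ for $\rho>2$.

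\section{Discussion}\label{sec:discussion}

\begin{table}[t]
\centering
{\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Drops stored items & Tool for dependence & Quadratic variation\\
\hline
\citet{cmp} & No & matrix Freedman & deterministic bound\\
\citet{book} & No & a Freedman variant & deterministic bound\\
\citet{kpps} & Yes & matrix Freedman & second tail bound\\
\citet{distributed} & Yes & matrix Freedman & second tail bound\\
This paper & Yes & Jensen & not needed\\
\hline
\end{tabular}}
\caption{Proofs of spectral accuracy for sequential leverage score sampling.}\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} lists what the existing analyses require. When stored items are never dropped \cite{cmp,book}, each item is sampled once and the quadratic variation has a deterministic bound. When they are resampled \cite{kpps,distributed}, the proofs follow the error through every step and must control a random sum of conditional variances. Eq.~\ref{eq:key} compares only the state at time $t$ with an independent sample. It needs no stopped process and no bound on increments or on quadratic variation, and Eq.~\ref{eq:jensen} is the same bound that Prop.~\ref{prop:bernstein} gives for independent sampling. The proof also applies to the version of \squeak in \cite{distributed}, which omits the floor $\tp_{t-1,i}/2$ (discard the points with $\bphi_i=\mathbf{0}$). It gives the accuracy guarantee of that paper with the constant $8$ in $\q$ instead of $39$.

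Most of the ingredients are known. Uniform priorities compared with data-dependent thresholds are standard in priority sampling \cite{dlt,ting}. \citet{kpps} generate their randomness in an equivalent way, from the exponential variables $-\log U_{ij}$, and use them to dominate the quadratic variation. Comparing a dependent sample with an independent one through Jensen's inequality is the method of \citet[Thm.~4]{hoeffding} for sampling without replacement, which \citet{gross} applied to matrices. The bounds on $\ttau_{t,i}$ in Lem.~\ref{lem:bounds} and the passage from accuracy to \textbf{(1)} and \textbf{(3)} follow \cite{alaoui,distributed}, and we reproved them for completeness. Our contribution is Eq.~\ref{eq:key} and its use in place of the martingale analysis, which we have not seen elsewhere. It is a rigorous form of the intuition of \citet{kelner}: the resampled dictionary need not have the law of an independent sample, but it is an average of one.

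The argument does require the $r_i$ and $\bpsi_i$ to be deterministic, so the inputs must be fixed in advance, as they are in \cite{pack}. It does not cover streams that react to the dictionary, which \citet{book} handle for sampling without removals.

\begin{thebibliography}{99}

\bibitem[Alaoui and Mahoney(2015)]{alaoui}
A.~El Alaoui and M.~W. Mahoney.
Fast randomized kernel ridge regression with statistical guarantees.
In \emph{Neural Information Processing Systems}, 2015.

\bibitem[Calandriello et~al.(2016a)]{pack}
D.~Calandriello, A.~Lazaric, and M.~Valko.
Pack only the essentials: Adaptive dictionary learning for kernel ridge regression.
arXiv:2604.22386.

\bibitem[Calandriello et~al.(2016b)]{ink}
D.~Calandriello, A.~Lazaric, and M.~Valko.
Analysis of Nystr\"om method with sequential ridge leverage scores.
In \emph{Uncertainty in Artificial Intelligence}, 2016. arXiv:2604.20077.

\bibitem[Calandriello et~al.(2016c)]{clvgraph}
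D.~Calandriello, A.~Lazaric, and M.~Valko.
Analysis of Kelner and Levin graph sparsification algorithm for a streaming setting.
arXiv:1609.03769, 2016.

\bibitem[Calandriello et~al.(2017)]{distributed}
D.~Calandriello, A.~Lazaric, and M.~Valko.
Distributed adaptive sampling for kernel matrix approximation.
In \emph{Artificial Intelligence and Statistics}, 2017. arXiv:1803.10172.

\bibitem[Cohen et~al.(2016)]{cmp}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
arXiv:1604.05448, 2016.

\bibitem[Duffield et~al.(2005)]{dlt}
N.~Duffield, C.~Lund, and M.~Thorup.
Sampling to estimate arbitrary subset sums.
arXiv:cs/0509026, 2005.

\bibitem[Goranci et~al.(2026)]{book}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein.
An online sparsification algorithm from the book.
arXiv:2607.23098, 2026.

\bibitem[Gross and Nesme(2010)]{gross}
D.~Gross and V.~Nesme.
Note on sampling without replacing from a finite collection of matrices.
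arXiv:1001.2738, 2010.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kelner and Levin(2013)]{kelner}
J.~A. Kelner and A.~Levin.
Spectral sparsification in the semi-streaming setting.
\emph{Theory of Computing Systems}, 53(2):243--262, 2013.

\bibitem[Kyng et~al.(2017)]{kpps}
R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva.
A framework for analyzing resparsification algorithms.
In \emph{Symposium on Discrete Algorithms}, 2017. arXiv:1611.06940.

\bibitem[Pachocki(2016)]{pachocki}
J.~Pachocki.
Analysis of resparsification.
arXiv:1605.08194, 2016.

\bibitem[Ting(2017)]{ting}
D.~Ting.
Adaptive threshold sampling.
arXiv:1708.04970, 2017.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012. arXiv:1004.4389.

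\end{thebibliography}

\end{document}
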